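# Approximate Counting and Uniform Sampling of Preferred Extensions in Time Single Exponential in the Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the exponential time hypothesis (ETH), counting the preferred extensions of an argumentation framework takes time double exponential in its treewidth $k$. We ask whether the second exponential is still needed to estimate this number or to draw an extension at random, and show that it is not. We give a randomized approximation scheme, an exactly uniform sampler, and a deterministic enumeration algorithm. Their runtime, expected runtime, and delay, respectively, are $2^{O(k)}$ times a polynomial. All three allow us to require given arguments in the extension. More generally, they are polynomial in the size of any DNNF for the admissible or the complete sets, although a DNNF for the preferred extensions may have to be double exponential in $k$.

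Under randomized ETH, approximation remains double exponential for the semi-stable and stage semantics and for projected preferred extensions. Under the same hypothesis, if an extension $E$ has weight $\lambda^{|E|}$ for a fixed rational $\lambda>0$, then single-exponential approximation is possible exactly when $\lambda\ge1$.

## 1 Introduction

Counting extensions refines credulous and skeptical reasoning in abstract argumentation [10] by measuring how often an argument is accepted. Fichte, Hecher, and Meier [15] studied this problem under the parameter treewidth. Their dynamic programming (DP) algorithms divide the semantics into two groups. Tables for admissible, complete, and stable extensions are single exponential. For preferred, semi-stable, and stage extensions, each row also stores a set of counter-witnesses to maximality, and the tables become double exponential.

The preferred semantics is unusual within the second group. Credulous reasoning needs no counter-witnesses, since every admissible set lies in a preferred extension. Skeptical reasoning is double exponential under ETH [21], and so is exact counting, which decides it. However, that lower bound depends on noticing a single extension among exponentially many. This suggests the following question.

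> *Are the counter-witness tables needed to estimate the number of preferred extensions, or to produce a random one?*

We show that they are not. We obtain the following results.

- For frameworks of treewidth $k$, the number of preferred extensions that contain a given set of arguments has a randomized approximation scheme with dependence $2^{O(k)}$ on $k$. With the same dependence, these extensions can be sampled exactly uniformly (in expected time) and enumerated deterministically (with that delay, using space that grows with the output). The same holds for clique-width if a $k$-expression is given (Corollary 12).
- Counting and sampling extend to argument weights of at least $1$. Under randomized ETH, every fixed positive weight below $1$ makes approximation double exponential. So do projection and the semi-stable and stage semantics (Theorem 15).
- The scheme cannot be obtained by compiling the preferred extensions into a DNNF and approximating its model count, since that DNNF may need double-exponential size (Proposition 16).

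The underlying idea is that the number of preferred extensions is a packing number: it is the largest number of admissible sets that are pairwise in conflict. Recombining parts of preferred extensions may destroy maximality. We show that for suitably chosen parts it preserves pairwise conflict, however often it is repeated. This bounds the variance of a DP algorithm that keeps only a small random sample of partial solutions.

**Related work.** DP algorithms for argumentation on tree decompositions go back to Dvořák, Pichler, and Woltran [13]. Double-exponential lower bounds for skeptical preferred reasoning are known for treewidth [21] and clique-width [24]. Kröll, Pichler, and Woltran [20] studied the classical complexity of enumerating extensions. Kabir et al. [18] approximately count minimal trap spaces, which generalize preferred extensions, by hashing with an answer set solver. We know of no earlier bound below double exponential in the treewidth for any of our three tasks.

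The closest techniques come from counting *all* models of a circuit. Arenas et al. [4] gave a fully polynomial randomized approximation scheme (FPRAS) for structured DNNF, and Meel and de Colnet [25] gave one for general DNNF. A recent preprint [26] does so with a particle estimator in the tradition of sequential Monte Carlo [8, 23]. Our estimator is of the same type, and our variance bound has the same form. The analysis in [25] uses the fact that exchanging subderivations turns solutions into solutions. For preferred extensions this fails, and our main contribution is its replacement, Lemmas 5 and 6. For sampling, we adapt conditional particle methods [2, 3] and a known conversion from rapid mixing to exact sampling [16].

## 2 Formal Background

We assume familiarity with nice tree decompositions (TDs), clique-width, and circuits in decomposable negation normal form (DNNF) [9]. We write $\mathrm{poly}$ for a polynomial in the input length, with rational numbers encoded in binary.

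**Abstract Argumentation.** A *framework* is a finite non-empty digraph $F=(A,R)$. Its treewidth is that of the underlying undirected graph. For $S\subseteq A$, let $S^\to$ be the set of arguments attacked by a member of $S$. The *range* of $S$ is $S\cup S^\to$. Two sets *clash* if a member of one attacks a member of the other. Otherwise they are *compatible*. A set $S$ is

- *conflict-free* if it is compatible with itself;
- *admissible* if it is conflict-free and attacks all its attackers;
- *complete* if it is admissible and contains every argument whose attackers all lie in $S^\to$;
- *preferred* if it is a subset-maximal admissible set;
- *semi-stable* if it is admissible and has subset-maximal range among admissible sets;
- *stage* if it is conflict-free and has subset-maximal range among conflict-free sets.

Every preferred extension is complete [10].

**Problems of Interest.** An instance consists of a framework $F$, a set $B\subseteq A$ of required arguments, and positive rational weights $\lambda(a)$. Let $\lambda(S)=\prod_{a\in S}\lambda(a)$ and
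$$\mathcal E=\{E \text{ preferred}\mid B\subseteq E\},\qquad Z=\sum_{E\in\mathcal E}\lambda(E),\qquad \pi(E)=\lambda(E)/Z .$$
We want to approximate $Z$, sample from $\pi$, and enumerate $\mathcal E$. For unit weights and $|B|=1$, computing $Z$ is the problem $\#\mathsf{Cred}_{\mathrm{preferred}}$ of [15].

The first part of the next lemma is well known, see [12].

**Lemma 1.**
1. *The union of two compatible admissible sets is admissible.*
2. *If all weights are at least $1$, then every family of pairwise clashing admissible supersets of $B$ has total weight at most $Z$.*

*Proof.* (1) The union is conflict-free, and each of its attackers is attacked by one of the two sets. (2) Extend each member to a preferred extension. No weight decreases, and clashing sets have different extensions. ∎

**Example 2.** Let $a$ and $b$ attack each other, let $a$ attack $c$, and let $c$ attack itself and $d$. The preferred extensions are $\{a,d\}$ and $\{b\}$. The admissible sets $\{a\}$ and $\{b\}$ clash, which shows without any maximality test that there are at least two preferred extensions. If all weights equal $\lambda$, then the bound in Lemma 1 reads $2\lambda\le\lambda^2+\lambda$. It fails for every $\lambda<1$.

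**Set Circuits.** We represent DP tables by set circuits, cf. [1]. A *circuit* is an acyclic digraph with $s$ gates, all reachable from an output gate $o$. An *input* gate has no children and is labeled by $\emptyset$ or a singleton $\{a\}$. Every other gate is a *union* or a *product* and has two wires to its children. The two subcircuits below a product share no gate and no argument.

A *derivation* at a gate $g$ is a set of wires, defined recursively:

- At an input, it is empty.
- At a union, it consists of one wire and a derivation at the corresponding child.
- At a product, it consists of both wires and a derivation at each child.

A derivation $\tau$ forms a tree rooted at $g$. We write $\tau|_h$ for its subderivation at a gate $h$ of this tree. Its *yield* $[\tau]$ is the union of the labels of its inputs. We apply $\lambda$, "clash", and "compatible" to derivations through their yields. Derivations at $o$ are *full*.

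Removing $\tau|_g$ from a full derivation $\tau$ through $g$ leaves a *context* $\gamma$ at $g$. Inserting any derivation $\sigma$ at $g$ gives a full derivation $\gamma[\sigma]$. Every gate has a derivation and a context. We will use the following fact.

> (∗) If $h$ and $h'$ are gates of a derivation, then $h'$ is below $h$ in the derivation if and only if $h'$ is reachable from $h$ in the circuit.

Indeed, the circuit is acyclic, and two gates that are incomparable in the derivation lie on different sides of a product.

A circuit *covers* $(F,B)$ if every full derivation yields an admissible superset of $B$ and every member of $\mathcal E$ is the yield of a full derivation. In such a circuit, every derivation at every gate has a conflict-free yield.

Any satisfiable DNNF whose models are the admissible, or the complete, supersets of $B$ gives a covering circuit in polynomial time. Make it smooth over $A$, binary, and constant-free. Then read $\vee$, $\wedge$, $a$, and $\neg a$ as union, product, $\{a\}$, and $\emptyset$.

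## 3 DP without Counter-Witnesses

We first build a small covering circuit. We then identify the derivations that matter for the preferred semantics.

**Covering Circuits.** The construction is routine and follows DP over neighborhood classes [6]. A *layout* is a rooted binary tree whose leaves are the arguments. Let $X_v$ be the set of leaves below node $v$, and let $\mathcal N(X)=\{Y^\to\setminus X\mid Y\subseteq X\}$. The *index* of the layout is the maximum of $|\mathcal N(X_v)|$ and $|\mathcal N(A\setminus X_v)|$ over all $v$.

**Lemma 3.** *In polynomial time, a TD of width $k$ can be turned into a layout of index at most $2^{k+1}$, and a $k$-expression for the digraph $F$ into a layout of index at most $2^k$.*

*Proof.* Make the TD nice with an empty root bag. Attach each argument as a leaf to the node that removes it. Delete subtrees without such leaves and suppress nodes with one child. Every $X_v$ is then a singleton, for which the bound is clear, or the set $X$ of arguments removed at or below some node of the TD. All neighbors of $X$ outside $X$ lie in the bag of that node. Hence each member of $\mathcal N(X)$ or $\mathcal N(A\setminus X)$ is determined by a subset of the bag.

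For a $k$-expression, take its parse tree and suppress unary nodes. Arguments of $X_v$ with the same label have the same attackers and targets outside $X_v$. Hence the members of both families are determined by sets of labels. ∎

**Lemma 4.** *Given a layout of index $q$, in time $q^{O(1)}\cdot\mathrm{poly}$ we can either detect that $\mathcal E=\emptyset$ or build a covering circuit with $O(q^6|A|)$ gates.*

*Proof.* We compute $\mathcal N(X)$ by closing $\emptyset$ and the sets $\{a\}^\to\setminus X$, for $a\in X$, under union.

Consider a node with leaf set $X$. A *row* is a tuple $\langle I^\uparrow,J^\uparrow,I^\downarrow,J^\downarrow\rangle\in\mathcal N(X)^2\times\mathcal N(A\setminus X)^2$. A pair $(I,J)$ with $B\cap X\subseteq I\subseteq J\subseteq X$ *fits* this row if
$$I^\uparrow=I^\to\setminus X,\quad J^\uparrow=J^\to\setminus X,\quad J=X\setminus(I^\to\cup I^\downarrow),\quad I=X\setminus(J^\to\cup J^\downarrow).$$
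The root has one row, all of whose entries are empty. The pairs fitting it are exactly the pairs $(S,A\setminus S^\to)$ with $S\supseteq B$ complete.

Suppose the children of the node have leaf sets $X_1$ and $X_2$. A pair of rows at the children is an *origin* of the row above if
$$I^\uparrow=(I_1^\uparrow\cup I_2^\uparrow)\setminus X,\qquad I_i^\downarrow=(I^\downarrow\cup I_{3-i}^\uparrow)\cap X_i\quad(i=1,2),$$
and likewise for $J$. The right-hand sides belong to the required families. A row together with an origin is determined by six sets, so there are at most $q^6$ such combinations per node.

Let $I_i=I\cap X_i$ and $I_i^\uparrow=I_i^\to\setminus X_i$. Then $I^\to\setminus X=(I_1^\uparrow\cup I_2^\uparrow)\setminus X$, and with $I_i^\downarrow$ as above,
$$(I^\to\cup I^\downarrow)\cap X_i=(I_i^\to\cup I_i^\downarrow)\cap X_i .$$
The same holds for $J$. Hence a pair fits a row if and only if its two restrictions fit the rows of some origin.

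Bottom-up, create a gate for each row that has a fitting pair. At a leaf, take the union of inputs labeled by the possible sets $I$. At an inner node, take the union, over all origins whose rows have gates, of the product of these two gates. If the root row gets no gate, then $\mathcal E=\emptyset$. Otherwise, keep the gates reachable from it. The full derivations yield exactly the complete supersets of $B$. ∎

**Leaders.** From now on, fix a covering circuit with $s$ gates. Number its wires by distinct integers from $1$ to $2s$. Wire $j$ has *key* $2^j$, plus $2^{2s+1}$ if it leads to an input labeled by a singleton. The key of a set of wires is the sum of their keys. Different sets of wires have different keys. Among derivations at the same gate, a yield of larger cardinality means a larger key.

For a derivation $\sigma$ at $g$, let $\mathrm{best}(\sigma)$ be the derivation at $g$ of largest key that is compatible with $\sigma$. It exists because $\sigma$ is compatible with itself. To compute it in polynomial time, forbid the inputs whose labels clash with $[\sigma]$ and evaluate the circuit with $\max$ at unions and $+$ at products.

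We call $\sigma$ a *leader* if $\mathrm{best}(\sigma)=\sigma$, and write $L_g$ for the set of leaders at $g$. By definition, different leaders at the same gate clash.

**Lemma 5.**
1. *Subderivations of leaders are leaders. At a product, every combination of leaders of the two children is a leader.*
2. *For every full derivation $\tau$, we have $[\tau]\subseteq[\mathrm{best}(\tau)]\in\mathcal E$.*
3. *The map $\tau\mapsto[\tau]$ is a bijection from $L_o$ to $\mathcal E$.*

*Proof.* (1) Suppose that $\rho=\sigma|_h$ is not a leader. Replacing it by $\rho'=\mathrm{best}(\rho)$ gives a derivation $\sigma'$ of larger key. For some set $Y$, the yields of $\sigma$ and $\sigma'$ are $Y\cup[\rho]$ and $Y\cup[\rho']$. Both are conflict-free, and $[\rho]$ is compatible with $[\rho']$. So $\sigma'$ is compatible with $\sigma$, and $\sigma$ is not a leader. For the second claim, compatible derivations at a product have compatible parts, and keys are additive.

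(2) Let $\tau'=\mathrm{best}(\tau)$. By Lemma 1, $[\tau]\cup[\tau']$ lies in some $E\in\mathcal E$. A derivation of $E$ is compatible with $\tau$, so $|E|\le|[\tau']|$. Thus $[\tau']=E$.

(3) By (2), leaders at $o$ yield members of $\mathcal E$. Conversely, let $E\in\mathcal E$. By Lemma 1, every admissible set compatible with $E$ is a subset of $E$. Hence the derivation of $E$ with the largest key is a leader, and no other derivation of $E$ is. ∎

**Recombining Leaders.** Inserting a leader into the context of another leader need not give a preferred extension. We now define a weaker property that survives such insertions.

Let $\tau$ and $\tau'$ be derivations at the same gate, and let $W$ be the set of gates that occur in both. Cut both trees at every gate of $W$. Formally, for $h\in W$, the *piece* $\tau^h$ consists of the wires of $\tau$ whose upper end has $h$ as its closest ancestor in $W$. Here a gate counts as its own ancestor. The yield of a piece is the union of the labels of the inputs that its wires lead to.

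We call $\tau$ and $\tau'$ *separated* if, for every $h\in W$, the pieces $\tau^h$ and $\tau'^h$ are equal or clash. A family is separated if every two of its members are.

For a family $\mathcal P$ of full derivations, let $\Gamma_g(\mathcal P)$ be the set of contexts at $g$ of those members that pass through $g$. Define
$$\mathcal P^g=\{\gamma[\sigma]\mid\gamma\in\Gamma_g(\mathcal P),\ \sigma\in L_g\}.$$

**Lemma 6.**
1. *Every $L_g$ is separated.*
2. *If a family $\mathcal P$ of full derivations is separated, then so is $\mathcal P^g$ for every gate $g$.*
3. *If all weights are at least $1$, then every separated family of full derivations has total weight at most $Z$.*

*Proof.* (1) Suppose that leaders $\tau,\tau'\in L_g$ have different but compatible pieces at $h$. By symmetry, assume that $\tau'^h$ has the larger key. By (∗), the ancestor relation on $W$ is the same in $\tau$ and $\tau'$. So both pieces end in the same gates of $W$, and their other leaves are inputs. Consequently,
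$$\sigma=(\tau\setminus\tau^h)\cup\tau'^h$$
is a derivation at $g$, and its key is larger than that of $\tau$.

For some set $Y$, the yields of $\tau$ and $\sigma$ are $Y\cup[\tau^h]$ and $Y\cup[\tau'^h]$. Both are conflict-free and the two pieces are compatible. Hence $\sigma$ is compatible with $\tau$, which contradicts $\tau\in L_g$.

(2) Consider $\gamma[\sigma]$ and $\gamma'[\sigma']$ in $\mathcal P^g$. Choose $\sigma_0,\sigma_0'$ with $\gamma[\sigma_0],\gamma'[\sigma_0']\in\mathcal P$. By (∗), no gate of a context at $g$, other than $g$ itself, is reachable from $g$. So the common gates of $\gamma[\sigma]$ and $\gamma'[\sigma']$ are the common gates of $\gamma,\gamma'$ together with those of $\sigma,\sigma'$. The corresponding statement holds with $\sigma_0,\sigma_0'$.

Since $g$ is common, no piece crosses $g$. Each pair of corresponding pieces is therefore either such a pair for $\gamma[\sigma_0],\gamma'[\sigma_0']$ or such a pair for $\sigma,\sigma'$. The assumption covers the first case and (1) covers the second.

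(3) Two different members differ in some piece, so they clash. Apply Lemma 1. ∎

## 4 Algorithms for Counting, Sampling, and Enumeration

Throughout this section, all weights are at least $1$. Order the gates as $g_1,\dots,g_s=o$ with children before parents, and let $N=6s$.

Listing 1 stores at each gate $g$ a function $\mu_g\ge0$ on $L_g$ with at most $N$ non-zero values. We set $\mu_g(\sigma)=0$ for non-leaders and write $|\mu_g|$ for the sum of all values.

> **Listing 1.** For $g=g_1,\dots,g_s$:
>
> 1. Define $\nu_g$ on $L_g$. If $g$ is an input, let $\nu_g(\sigma)=\lambda(\sigma)$. Otherwise, let $\nu_g(\sigma)=\prod_h\mu_h(\sigma|_h)$, where $h$ ranges over the one or two children of $g$ in $\sigma$.
> 2. If $|\nu_g|=0$, let $\mu_g=0$. Otherwise, draw $N$ independent samples from $\nu_g/|\nu_g|$. Let $n_g(\sigma)$ be the number of samples equal to $\sigma$, and let $\mu_g(\sigma)=|\nu_g|\,n_g(\sigma)/N$.
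>
> Return $\hat Z=|\mu_o|$.

Step 1 forms at most $N^2$ candidates from the samples of the children and tests which of them are leaders. To bound the bit lengths, let $D$ be a common denominator of the weights, let $\Lambda$ be the largest weight, and let $s_g$ be the number of gates reachable from $g$, including $g$. By induction, the values of $\mu_g$ are integer multiples of $(ND)^{-s_g}$, and $|\mu_g|\le(2\Lambda)^{s_g}$. So a run takes expected polynomial time with fair coins.

For $p\in\{1,2\}$ and $\tau_1,\dots,\tau_p\in L_o$, we also consider the run in which these derivations are *planted*. At each gate $g$, and for each $j$ such that $\tau_j$ passes through $g$, one of the $N$ samples is set to $\tau_j|_g$. The remaining samples are drawn as before. By Lemma 5(1) and induction, $\nu_g(\tau_j|_g)>0$, so the run is well defined and $\hat Z>0$. We indicate planted derivations by superscripts on $\Pr$ and $\mathbb E$.

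The next lemma shows that planting has little effect on the estimate.

**Lemma 7.** *With $p$ planted derivations, the expectation of $\hat Z$ is at most $(1+p/N)^sZ$.*

*Proof.* For a full derivation $\tau$ and $0\le i\le s$, let $w_i(\tau)$ be the product of the following factors:

- $\mu_{g_j}(\tau|_{g_j})$, for every gate $g_j$ of $\tau$ with $j\le i$ whose parent in $\tau$, if there is one, has index greater than $i$;
- the weight of the label of $g_j$, for every input $g_j$ of $\tau$ with $j>i$.

Thus $w_0(\tau)=\lambda(\tau)$ and $w_s(\tau)=\mu_o(\tau)$. Write $w_i(\mathcal P)=\sum_{\tau\in\mathcal P}w_i(\tau)$. We show by induction on $i$ that, in the planted run,
$$\mathbb E\,w_i(\mathcal P)\le(1+p/N)^iZ\quad\text{for every separated family $\mathcal P$ of full derivations.}$$
The case $i=0$ is Lemma 6(3).

Let $i\ge1$ and $g=g_i$, and condition on all samples at earlier gates. If $\tau$ avoids $g$, then $w_i(\tau)=w_{i-1}(\tau)$. For each context $\gamma$ at $g$, the earlier samples determine a number $f(\gamma)\ge0$ such that, for all $\sigma\in L_g$,
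$$w_i(\gamma[\sigma])=f(\gamma)\,\mu_g(\sigma),\qquad w_{i-1}(\gamma[\sigma])=f(\gamma)\,\nu_g(\sigma).$$
For $\sigma\notin L_g$, we have $w_i(\gamma[\sigma])=0\le w_{i-1}(\gamma[\sigma])$.

Let $p_\sigma$ be the number of planted samples at $g$ that equal $\sigma$, so that $\sum_\sigma p_\sigma\le p$. The conditional expectation of $\mu_g(\sigma)$ is at most $\nu_g(\sigma)+p_\sigma|\nu_g|/N$. Hence the conditional expectation of $w_i(\mathcal P)$ is at most
$$w_{i-1}(\mathcal P)+\frac pN\sum_{\gamma\in\Gamma_g(\mathcal P)}f(\gamma)\,|\nu_g| \;=\; w_{i-1}(\mathcal P)+\frac pN\,w_{i-1}(\mathcal P^g).$$
The family $\mathcal P^g$ does not depend on the samples and is separated by Lemma 6(2). Taking expectations and applying the induction hypothesis to both terms completes the step.

Finally, take $i=s$ and $\mathcal P=L_o$, which is separated by Lemma 6(1). ∎

A *history* $\omega$ is the list of all counts $n_g$ of a run. It determines all $\mu_g$ and $\nu_g$.

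**Lemma 8.** *For all $\tau,\tau'\in L_o$ and every history $\omega$,*
$$\Pr\nolimits^{\tau}(\omega)=\Pr(\omega)\,\frac{\mu_o(\tau)}{\lambda(\tau)},\qquad \Pr\nolimits^{\tau,\tau'}(\omega)\le\Big(\frac N{N-1}\Big)^{s}\Pr(\omega)\,\frac{\mu_o(\tau)\,\mu_o(\tau')}{\lambda(\tau)\,\lambda(\tau')}.$$

*Proof.* If either side of the equation is positive, then $\mu_g(\tau|_g)$ and $\nu_g(\tau|_g)$ are positive at all gates of $\tau$. So we may assume this.

Let $r_\sigma=\nu_g(\sigma)/|\nu_g|$. By the multinomial formula, planting $\sigma$ at $g$ multiplies the conditional probability of the count vector $n_g$ by
$$\frac{n_g(\sigma)}{Nr_\sigma}=\frac{\mu_g(\sigma)}{\nu_g(\sigma)}.$$
By the definition of $\nu_g$, the product of these ratios over the gates of $\tau$ telescopes to $\mu_o(\tau)/\lambda(\tau)$.

For the inequality, we may assume that the left-hand side is positive. Planting both $\sigma$ and $\sigma'$ at $g$ gives the factor
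$$\frac{n_g(\sigma)\,\big(n_g(\sigma')-\mathbf 1_{\sigma=\sigma'}\big)}{N(N-1)\,r_\sigma r_{\sigma'}}\le\frac N{N-1}\cdot\frac{\mu_g(\sigma)}{\nu_g(\sigma)}\cdot\frac{\mu_g(\sigma')}{\nu_g(\sigma')}.$$
Now telescope along $\tau$ and along $\tau'$. ∎

**Approximate Counting.**

**Theorem 9.** *Given $F$, $B$, weights of at least $1$, and a covering circuit, there is an FPRAS for $Z$.*

*Proof.* Summing the equation of Lemma 8 over all histories gives $\mathbb E\,\mu_o(\tau)=\lambda(\tau)$. By Lemma 5(3), $\mathbb E\hat Z=Z$. Lemmas 7 and 8 give
$$\mathbb E\hat Z^2=\sum_{\tau\in L_o}\mathbb E\big[\mu_o(\tau)\hat Z\big]=\sum_{\tau\in L_o}\lambda(\tau)\,\mathbb E^\tau\hat Z\le(1+1/N)^sZ^2\le e^{1/6}Z^2 .$$
So the variance is at most $Z^2/5$. By Chebyshev's inequality, the mean of $\lceil\varepsilon^{-2}\rceil$ independent runs lies in $(1\pm\varepsilon)Z$ with probability at least $4/5$. Aborting after twenty times the bound on the expected runtime lowers this to at least $3/4$. The median of $O(\log(1/\delta))$ repetitions has error probability at most $\delta$. ∎

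**Exact Sampling.**

**Theorem 10.** *For the inputs of Theorem 9, we can sample exactly from $\pi$ in expected polynomial time.*

*Proof.* Identify $L_o$ with $\mathcal E$. Consider the Markov chain that, in state $\tau$, performs a run with $\tau$ planted and then moves to $\tau'$ with probability $\mu_o(\tau')/\hat Z$. By Lemma 8, and with the convention $0/0=0$, its transition matrix $K$ satisfies
$$\lambda(\tau)K(\tau,\tau')=\mathbb E\big[\mu_o(\tau)\mu_o(\tau')/\hat Z\big].$$
This expression is symmetric, so $\pi$ is stationary. Lemma 8, Jensen's inequality, and Lemma 7 give
$$K(\tau,\tau')\ge\Big(\frac{N-1}N\Big)^s\lambda(\tau')\,\mathbb E^{\tau,\tau'}\big[1/\hat Z\big]\ge\Big(\frac{N-1}{N+2}\Big)^s\pi(\tau')\ge\tfrac12\,\pi(\tau').$$

Let $\Pi$ be the matrix whose rows all equal $\pi$. Then $K=\frac12\Pi+\frac12Q$ for a stochastic matrix $Q$ with $\pi Q=\pi$. It follows that $K^j=(1-2^{-j})\Pi+2^{-j}Q^j$. We start the chain in the full derivation $\tau_0$ of largest key, which is a leader.

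It remains to remove the error, cf. [16]. Let $\beta\ge1$ be an integer with $Z\le2^\beta$, and put $\eta=2^{-\beta}$. Since $\pi(\tau)\ge\eta$, we have
$$K^{2\beta}(\tau_0,\tau)\le\pi(\tau)+\eta^2\le(1+\eta)\pi(\tau).$$
Hence
$$\rho=\big(\pi-(1-\eta)K^{2\beta}(\tau_0,\cdot)\big)/\eta$$
is a probability distribution. With probability $1-\eta$, output the state of the chain after $2\beta$ steps. Otherwise, compute $\rho$ and sample from it. The output has distribution $\pi$.

There are $2^{\mathrm{poly}}$ derivations and histories. So exhaustive search carries out the second branch in expected time $2^{P}\beta^{O(1)}$, where $P$ is a polynomial in the input length that does not depend on $\beta$. Choose a polynomially bounded $\beta\ge P$ with $(1+\Lambda)^{|A|}\le2^\beta$. Then $Z\le2^\beta$, and the total expected runtime is polynomial. ∎

**Enumeration.**

**Theorem 11.** *Given $F$, $B$, and a covering circuit, we can enumerate $\mathcal E$ deterministically, without repetition, and with polynomial delay. The space used up to the $j$-th output is $j\cdot\mathrm{poly}$.*

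*Proof.* We first show how to find $\min(M,|\mathcal E|)$ extensions in time $M\cdot\mathrm{poly}$. Compute the sets $L_g$ bottom-up, and stop as soon as $M$ leaders have been found at one gate. By Lemma 5(1), a union has fewer than $2M$ candidates, and at a product every candidate is a leader.

If we never stop, we obtain $L_o$ and hence all of $\mathcal E$. If we stop at $g$, insert the $M$ leaders into one context at $g$ and apply $\mathrm{best}$ to each result. By Lemma 5(2), we get members of $\mathcal E$ that contain the yields of these leaders. The leaders clash pairwise, so the $M$ extensions are different.

We finish with a standard amortization [7]. Run the procedure for $M=1,2,4,\dots$ until it returns fewer than $M$ extensions. Put every new extension into a queue, using a trie to detect duplicates. Let $T$ be a polynomial bound such that round $M$ takes at most $MT$ steps.

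For $j\le|\mathcal E|$, the first round with $M\ge j$ has $M<2j$ and ends within $4jT$ steps in total. So we can output one queued extension every $4T$ steps. The last round has $M\le2|\mathcal E|$ and ends within $4|\mathcal E|T$ steps. ∎

For a graph of treewidth $k$, a TD of width at most $2k+1$ can be computed in time $2^{O(k)}\cdot\mathrm{poly}$ [19]. Together with Lemmas 3 and 4, the three theorems give our main result.

**Corollary 12.** *Let $F$ have treewidth $k$ or be given with a $k$-expression. Let $B\subseteq A$, and let all weights be at least $1$. We can test whether $\mathcal E$ is empty in time $2^{O(k)}\cdot\mathrm{poly}$. If it is not, we can*

1. *compute a value in $(1\pm\varepsilon)Z$ with probability at least $1-\delta$, in time $2^{O(k)}$ times a polynomial in the input length, $1/\varepsilon$, and $\log(1/\delta)$;*
2. *sample exactly from $\pi$ in expected time $2^{O(k)}\cdot\mathrm{poly}$;*
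3. *enumerate $\mathcal E$ deterministically with preprocessing time and delay $2^{O(k)}\cdot\mathrm{poly}$, using space that grows with the output.*

## 5 Lower Bounds

*Randomized ETH* asserts that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$. By sparsification [17], it excludes time $2^{o(m)}$ for formulas with $m$ clauses.

The standard reduction to credulous preferred reasoning uses $O(m)$ arguments (see [11]), and any multiplicative approximation tests whether $Z=0$. So under this hypothesis, the factor $2^{O(k)}$ in Corollary 12(1) cannot be improved to $2^{o(k)}$. We now show that nearby problems need the second exponential. The reductions combine binary clause addresses [22] with range gadgets in the style of [14].

**The Constructions.** Let $\varphi$ be a CNF over $x_1,\dots,x_n$ with $m$ clauses and $n\le3m$. Each clause consists of one to three literals on distinct variables. By repeating clauses, we may assume $m=2^r$ with $r\ge1$. Index the clauses as $C_c$ for $c\in\{0,1\}^r$. The *base framework* contains

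- mutually attacking *literals* $x_i,\bar x_i$ for $i\le n$;
- mutually attacking *selectors* $z_j^0,z_j^1$ for $j\le r$;
- an argument $t$;
- for each $c$ and $\ell\in C_c$, a *checker* $d_{c,\ell}$, which attacks $t$ and is attacked by $\bar\ell$ and by $z_j^{1-c_j}$ for all $j\le r$.

We identify an assignment $\alpha$ with its set of true literals, and an address $c$ with $\{z_j^{c_j}\mid j\le r\}$. Then
$$\alpha\cup c\text{ attacks all checkers}\iff\alpha\text{ falsifies }C_c. \tag{†}$$

For $M\ge0$, we extend the base framework in two ways.

The framework $F_{\varphi,M}$ adds arguments $b,e_1,\dots,e_M$. Here $t$ attacks $b$, and $b$ attacks itself, all selectors, all checkers, and all $e_j$.

The framework $H_{\varphi,M}$ instead adds

- a self-attacking argument $b$, attacked by $t$;
- for each literal $\ell$, a self-attacking *marker*, attacked by $\ell$;
- an argument $\bar t$, which is attacked by $t$ and attacks $t$, all selectors, and all checkers;
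- $M$ pairs of mutually attacking arguments $u_j^0,u_j^1$, all attacked by $t$.

Delete the selectors and $t$, together with $b$ in the first case and $\bar t$ in the second. Apart from loops, a forest remains. So both frameworks have treewidth at most $2r+3$.

**Lemma 13.** *The preferred extensions of $F_{\varphi,M}$ are the models $\alpha$ of $\varphi$ and the sets $\alpha\cup c\cup\{t,e_1,\dots,e_M\}$ for which $\alpha$ falsifies $C_c$.*

*Proof.* No admissible set contains $b$. An admissible set without $t$ cannot counter $b$, so it contains only literals. An admissible set with $t$ contains no checker.

Therefore we can always add a literal of an unassigned variable. If $t$ is present, we can also add all $e_j$ and a selector for each unassigned position. So every preferred extension has the form $\alpha$ or $\alpha\cup c\cup\{t,e_1,\dots,e_M\}$.

By (†), a set of the second form is admissible exactly when $\alpha$ falsifies $C_c$, and then it is maximal. The set $\alpha$ is always admissible. It is maximal exactly when no admissible set of the second form contains it. ∎

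**Lemma 14.** *Under both the semi-stable and the stage semantics, $H_{\varphi,M}$ has at least $2^M$ extensions if $\varphi$ is satisfiable, and at most $m2^n$ otherwise.*

*Proof.* Let $U_\alpha$ consist of all arguments except $b$ and the markers of the literals that are false under $\alpha$. Adding one argument from each pair $u_j^0,u_j^1$ to $\alpha\cup\{\bar t\}$ gives $2^M$ admissible sets with range $U_\alpha$. If $\alpha$ falsifies $C_c$, then $\alpha\cup c\cup\{t\}$ is admissible with range $U_\alpha\cup\{b\}$.

Let $S$ be a conflict-free set whose range properly contains $U_\alpha$. The markers force $\alpha\subseteq S$, so no other marker is in the range. Hence $b$ is in the range and $t\in S$. Then $S$ contains neither $\bar t$, nor a checker, nor any $u_j^i$. All selectors are in the range, so $S=\alpha\cup c\cup\{t\}$ for some $c$. All checkers are in the range, so $\alpha$ falsifies $C_c$ by (†).

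If $\alpha$ is a model, it follows that the $2^M$ sets above are semi-stable and stage extensions.

Now let $\varphi$ be unsatisfiable. The range of any conflict-free set lies in some $U_\alpha\cup\{b\}$, and this is the range of an admissible set. So every extension has such a range and is of the form $\alpha\cup c\cup\{t\}$. ∎

**Theorem 15.** *Assume randomized ETH. No bounded-error algorithm approximates any of the following within a factor of $2$ in time $2^{2^{o(k)}}\cdot\mathrm{poly}$, where $k$ is the treewidth:*

1. *$\sum_{E\text{ preferred}}\lambda^{|E|}$, for any fixed rational $0<\lambda<1$;*
2. *the number of sets $E\cap P$ with $E$ preferred, for a given $P\subseteq A$;*
3. *the number of semi-stable extensions, or the number of stage extensions.*

*Proof.* Let $\#\varphi$ be the number of models of $\varphi$, and let $V=\sum_c2^{n-|C_c|}$. Then $1\le V\le m2^n$.

(1) By Lemma 13, the sum for $F_{\varphi,M}$ equals $\lambda^n(\#\varphi+V\lambda^{r+1+M})$. Choose $M=O(n+r)$ with $V\lambda^M\le1/5$. The sum is at least $\lambda^n$ if $\varphi$ is satisfiable, and at most $\lambda^n/5$ otherwise.

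(2) Take three disjoint copies of $F_{\varphi,0}$, and let $P$ consist of the three copies of $t$. By Lemma 13, the projected count is $8$ if $\varphi$ is satisfiable, and $1$ otherwise.

(3) Apply Lemma 14 with $M=n+r+3$.

In each case, a factor-$2$ approximation decides satisfiability. The framework has size polynomial in $m$ and treewidth at most $2\log_2m+3$. So the assumed algorithm would run in time $2^{o(m)}$. ∎

Lemma 13 also shows that $F_{\varphi,0}$ has exactly $\#\varphi+V$ preferred extensions. On frameworks of logarithmic treewidth, exact counting is therefore #P-hard under Turing reductions, whereas Corollary 12 gives an FPRAS.

Our last bound needs no hypothesis.

**Proposition 16.** *For infinitely many $k$, there is a framework of size $2^{O(k)}$ and treewidth at most $k$ such that every DNNF whose models are its preferred extensions has size $2^{2^{\Omega(k)}}$.*

*Proof.* There is an infinite family of monotone 2-CNFs with $m$ clauses whose DNNFs have size $2^{\Omega(m)}$ [5, Theorem 4]. For such a formula $\varphi$, take $F_{\varphi,0}$ and $k=2r+3$.

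Given a DNNF for the preferred extensions, set $t$ to false and existentially quantify all variables other than $x_1,\dots,x_n$. Neither operation increases the size [9]. By Lemma 13, the result is a DNNF for $\varphi$. ∎

## 6 Conclusion and Outlook

For the preferred semantics, the second exponential in the treewidth is needed (under ETH) for exact counting, but not for estimating, sampling, or enumerating. Under randomized ETH, this separates approximate counting of preferred extensions from that of semi-stable and stage extensions. It also places unweighted counting exactly at the threshold $\lambda=1$.

Once a covering circuit is given, the proofs use only that conflicts are pairwise and that compatible solutions have a common extension. Trap spaces of a Boolean network, read as sets of literals, have both properties. Theorems 9 to 11 therefore also apply to minimal trap spaces, given a circuit for all trap spaces.

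We have not optimized the base of $2^{O(k)}$. It would be interesting to know whether it can match the table sizes for the admissible or the complete semantics. We also leave open whether the enumeration can be done in space $2^{O(k)}\cdot\mathrm{poly}$.
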